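\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\CCC}{\textsc{C-CC-AV}}
\newcommand{\Plu}{\textsc{Plurality}-\CCC}
\newcommand{\Con}{\textsc{Condorcet}-\CCC}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Wone}{\mathsf{W[1]}}

\title{Simpler Proofs for Combinatorial Voter Control in Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In combinatorial voter control, an agent tries to make a given alternative win by adding at most $k$ possibly overlapping bundles of voters. Suppose that each bundle consists of all unregistered voters within swap distance $d$ of its leader. Bulteau, Chen, Faliszewski, Niedermeier, and Talmon showed that, under both the Plurality and the Condorcet rule, the problem is then $\Wone$-hard with respect to $k$ for single-peaked electorates, already for $d=1$, but solvable in polynomial time for single-crossing electorates. We give a simpler proof of this result. The hardness comes from counting the voters in $k$ bundles, and both algorithms come from one recurrence. We also give short proofs of their $\NP$-hardness results for Plurality with small bundles: size two for arbitrary bundles, size three for distance-defined bundles with $d$ unbounded, and size four for $d=1$.
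\end{abstract}

\section{Introduction}

Control by adding voters asks whether a preferred alternative can be made to win by bringing a few more voters to the polls. In the combinatorial variant of Bulteau et al.~\cite{BCFNT}, every recruited voter brings along a bundle of others. A natural choice of bundle is the set of all unregistered voters whose rankings are within swap distance~$d$ of hers. Such bundles are called \emph{full-$d$}.

The headline result of~\cite{BCFNT} is that two classical domain restrictions act in opposite ways on full-$d$ bundles. For the Plurality and the Condorcet rule alike, control stays hard in single-peaked elections and becomes easy in single-crossing ones. Our main purpose is to prove both halves of this result, in full, by simpler arguments. The ideas are as follows.
\begin{itemize}
\item For hardness, the added voters need not include any opponents. If all of them support the preferred alternative, only their number matters. A union of $k$ bundles of size at most $r+1$ has $k(r+1)$ members exactly when the bundles are disjoint and of full size, and this condition encodes \textsc{Independent Set}.
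\item For the algorithms, choose the leaders in single-crossing order. The new voters that a bundle brings then depend only on the previous leader. One recurrence therefore lists all values that an additive count can take. The Condorcet rule needs two counts, and the Plurality rule needs one count and a threshold.
\end{itemize}

\medskip\noindent\emph{Related Work.}
The complexity of control was first studied by Bartholdi et al.~\cite{BTT}. For control without bundles in restricted domains, see Faliszewski et al.~\cite{FHHR} and Magiera and Faliszewski~\cite{MF}. The closest work is~\cite{BCFNT} itself; theorem numbers and comparisons refer to its arXiv version. We keep three of its ideas: encoding sets by swaps of disjoint pairs of alternatives, along with the axis that makes this encoding single-peaked; viewing bundles as intervals of the single-crossing order; and using one alternative per clause to limit the number of false literals.

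Padding a graph so that its degrees become equal is the device by which Guo et al.~\cite{GNW} proved \textsc{Partial Vertex Cover} to be $\Wone$-hard. Left-to-right dynamic programming over intervals is standard, and our reduction of the Condorcet condition to two contests is a relative of the median-voter theorem.

Kellerhals et al.~\cite{KKZBC} studied deletion and destructive variants for Plurality. Among other things, they reduce from \textsc{Independent Set} using disjoint bundles and one alternative per edge, and they give a dynamic program for two alternatives and symmetric bundles of size at most three. They also report a result of Chen~\cite{Chen}: bundles of size two are hard even if they form directed trees of depth at most three. Our gadget for size two is such a tree and may well coincide with hers, so we claim no novelty for it.

\section{Preliminaries}

\paragraph{Elections and Voting Rules.}
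An election $(C,X)$ has a set $C$ of alternatives and a set $X$ of voters, each of whom ranks $C$ linearly. A \emph{$c$-voter} ranks $c$ first, and the \emph{score} $s_c(X)$ is the number of $c$-voters in $X$. Every alternative of maximum score is a \emph{Plurality winner}. An alternative \emph{beats} another if more than half of the voters prefer it, and it is the \emph{Condorcet winner} if it beats every other alternative.

\paragraph{Domain Restrictions.}
An \emph{interval} of a linearly ordered set is a possibly empty set of consecutive elements. An election is \emph{single-peaked} if $C$ can be ordered along an axis so that, for every voter and every $j$, her top $j$ alternatives form an interval. It is \emph{single-crossing} if the voters can be ordered so that, for all distinct $a,a'\in C$, those preferring $a$ to $a'$ form an interval. Such a voter order can be found in polynomial time whenever it exists~\cite{EFS,BCW}.

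\paragraph{Bundling Functions.}
A \emph{bundling function} $\kappa$ on a voter set $W$ gives each $w\in W$ a \emph{bundle} $\kappa(w)\subseteq W$ containing $w$, its \emph{leader}. We put $\kappa(W')=\bigcup_{w\in W'}\kappa(w)$ and $b=\max_{w}|\kappa(w)|$. The \emph{swap distance} $\delta(x,y)$ is the least number of swaps of neighboring alternatives that turn the ranking of $x$ into that of~$y$. As is well known, it equals the number of pairs of alternatives on which $x$ and $y$ disagree. The function $\kappa$ is \emph{full-$d$} if $\kappa(x)=\{y\in W\mid\delta(x,y)\le d\}$ for all $x\in W$.

\paragraph{Central Problem.}
Let $\mathcal R$ be the Plurality or the Condorcet rule.
\begin{quote}
$\mathcal R$ \textsc{Combinatorial Constructive Control by Adding Voters} ($\mathcal R$-\CCC)\\
\textbf{Input:} Alternatives $C$, disjoint sets $V$ and $W$ of registered and unregistered voters, a bundling function $\kappa$ on $W$, an alternative $p\in C$, and $k\in\mathbb N$.\\
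\textbf{Question:} Does some $W'\subseteq W$ with $|W'|\le k$ make $p$ an $\mathcal R$-winner of $(C,V\cup\kappa(W'))$?
\end{quote}
Such a set $W'$ is a \emph{solution}, and the voters in $\kappa(W')$ are \emph{added}. Alternatives other than $p$ are \emph{rivals}. We write $n=|W|$.

\paragraph{Parameterized Complexity.}
To prove $\Wone$-hardness with respect to $k$, it suffices to give a polynomial-time reduction from the following problem with $k=h$.
\begin{quote}
\textsc{Independent Set}\\
\textbf{Input:} A graph $G$ and an integer $h$ with $1\le h\le|V(G)|$.\\
\textbf{Question:} Does $G$ have $h$ pairwise nonadjacent vertices?
\end{quote}
This problem is $\Wone$-hard with respect to $h$~\cite{DF}, and it is $\NP$-hard on graphs of maximum degree three~\cite{GJS}.

\paragraph{Our Contributions.}
The main theorem is the pair formed by Theorems~\ref{thm:sp} and~\ref{thm:sc}, which are Theorems~8 and~9 of~\cite{BCFNT}. The proof of Theorem~\ref{thm:sp} also yields their Theorem~7, and Theorem~\ref{thm:small} gives their Theorems~4 and~6. We do not reprove their other results. Table~\ref{tab} shows what the present proofs avoid. Apart from the standard facts stated above and the $\NP$-hardness of \textsc{3SAT}, the proofs are self-contained.

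\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.23\textwidth}|p{0.38\textwidth}|p{0.28\textwidth}|}
\hline
Result & Proof in~\cite{BCFNT} & Proof here\\
\hline\hline
Single-peaked, full-$1$: $\Wone$-hard (Thm.~\ref{thm:sp}) &
\textsc{Partial Vertex Cover}, dummy voters, and a case analysis that exchanges leaders until only vertex voters remain &
\textsc{Independent Set} and one count; no dummy voters and no exchanges\\
\hline
Single-crossing, full-$d$: polynomial (Thm.~\ref{thm:sc}) &
An exchange lemma and two guessed bundles for Plurality; a median-voter lemma and four guesses for Condorcet; an interval-cover algorithm cited from~\cite{GKKSS} &
One recurrence, proved here, with a threshold for Plurality and two margins for Condorcet\\
\hline
Plurality, $b=2$, or $b=3$ and full-$d$: $\NP$-hard (Thm.~\ref{thm:small}) &
Cycles of eight and twelve voters per variable, with an argument that normalizes solutions &
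Five and four voters per variable; the assignment is read off any solution\\
\hline
\end{tabular}
\caption{Comparison of the proofs.}\label{tab}
\end{table}

\section{Complexity for Unrestricted Elections}

We begin with small bundles. This section is independent of the next one, which proves the main theorem.

\begin{theorem}\label{thm:small}
\Plu{} is $\NP$-hard (a) for $b=2$, and (b) for $b=3$ and full-$d$ bundling functions, where $d$ depends on the instance.
\end{theorem}

\begin{proof}
We reduce from satisfiability of formulas with $\nu\ge2$ variables and at most three literals per clause, in which each variable occurs twice positively and once negatively. This form is obtained from \textsc{3SAT} as in Tovey~\cite{Tovey}. Replace the $t$ occurrences of a variable by fresh variables $y_1,\dots,y_t$, and force these to be equal by the clauses $\neg y_i\vee y_{i+1}$, with indices modulo~$t$. Then negate every variable that occurs twice negatively.

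The alternatives are $p$, $g$, and the clauses. For each variable $x$, the set $W$ contains three \emph{occurrence voters}: $x^1,x^2$ for the positive occurrences and $x^-$ for the negative one. Each of them ranks first the clause containing her occurrence. In addition, $W$ contains a set $P_x$ of $p$-voters. The bundles are as follows.
\begin{itemize}
\item[(a)] Let $P_x=\{p_x^1,p_x^2\}$. Put $\kappa(x^-)=\{x^-\}$ and, for $i=1,2$, put $\kappa(x^i)=\{x^i,p_x^i\}$ and $\kappa(p_x^i)=\{p_x^i,x^-\}$.
\item[(b)] Let $P_x=\{p_x\}$. Each bundle consists of its leader and her neighbors on the path $x^1,\,x^2,\,p_x,\,x^-$.
\end{itemize}
In both cases $P_x\cup\{x^-\}$ and $P_x\cup\{x^1,x^2\}$ are unions of bundles. Moreover, if $P_x$ is added and $x^-$ is not, then both $x^1$ and $x^2$ are added. Indeed, in (a) the only bundle containing $p_x^i$ but not $x^-$ is $\kappa(x^i)$, and in (b) the only bundle containing $p_x$ but not $x^-$ is $\kappa(x^2)=\{x^1,x^2,p_x\}$.

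Let $N=\sum_x|P_x|$. Register $N$ $g$-voters and, for each clause $c$ with $|c|$ literals, $N+1-|c|$ $c$-voters. Set $k=|W|$. Then $p$ wins if and only if all $p$-voters are added and every clause has an occurrence voter who is not added.

Given a satisfying assignment, add $P_x\cup\{x^-\}$ for each true $x$ and $P_x\cup\{x^1,x^2\}$ for each false~$x$. Only false occurrences are added, so $p$ wins. Conversely, given a solution, make $x$ true exactly when $x^-$ is added. Then all false occurrences are added, so every clause has a true one.

It remains to choose rankings that make $\kappa$ full-$d$ in (b). Let $M$ be the number of alternatives so far, fix an order of them, and let $L=2M$. Each voter ranks these alternatives in the fixed order, but with her favorite moved to the top. Two such rankings are less than $L$ swaps apart. Below them, every voter ranks new alternatives $e_1,\dots,e_{5L\nu}$ in this order, with one more new alternative $z$ inserted somewhere. Number the voters on the path of the $j$th variable consecutively as $5j-4,\dots,5j-1$, and let voter $i$ put $z$ directly after $e_{Li}$. Registered voters put $z$ last. The distance between voters $i$ and $i'$ is at least $L|i-i'|$ and less than $L|i-i'|+L$. It is therefore at most $d:=2L-1$ exactly when $|i-i'|\le1$, which gives the required bundles. The new alternatives have score zero.
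\end{proof}

\section{Single-Peaked and Single-Crossing Elections}

We now prove the main theorem, starting with its hardness half.

\begin{theorem}\label{thm:sp}
\Plu{} and \Con{} are $\Wone$-hard with respect to $k$, even if $(C,V\cup W)$ is single-peaked and $\kappa$ is full-$1$. Under the same restrictions, both are $\NP$-hard for $b=4$.
\end{theorem}

\begin{proof}
Let $(G,h)$ be an instance of \textsc{Independent Set}, and let $r$ be the larger of $3$ and the maximum degree of~$G$. Add $r$ new vertices, and join each vertex $u$ of $G$ to $r-\deg_G(u)$ of them. In the resulting graph $H$, every vertex of $G$ has degree~$r$. Name the vertices of $H$ by $1,\dots,N$, and take as alternatives the members of the axis
\[
\bar a_N,\ \dots,\ \bar a_1,\ p,\ g,\ a_1,\ \dots,\ a_N .
\]
For $S\subseteq\{1,\dots,N\}$, let $R(S)$ be the ranking obtained from
\[
p\succ g\succ a_1\succ\bar a_1\succ\dots\succ a_N\succ\bar a_N
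\]
by swapping $a_i$ with $\bar a_i$ for each $i\in S$. The swap distance between $R(S)$ and $R(S')$ is $|S\mathbin{\triangle}S'|$.

The set $W$ has a \emph{vertex voter} with ranking $R(\{u\})$ for each vertex $u$ of $G$, and an \emph{edge voter} with ranking $R(\{u,v\})$ for each edge $\{u,v\}$ of $H$. The registered voters all have ranking $R(\emptyset)$ with $p$ and $g$ swapped. There are $h(r+1)$ of them for Plurality and $h(r+1)-1$ for Condorcet. Let $k=h$ and let $\kappa$ be full-$1$. Each ranking starts in the middle of the axis and proceeds outward, so the election is single-peaked.

All voters rank $p$ and $g$ above everything else, those in $W$ with $p$ first and those in $V$ with $g$ first. Under either rule, therefore, $p$ wins if and only if
\begin{equation}\label{eq:count}
|\kappa(W')|\ge h(r+1).
\end{equation}
Two voters of $W$ are at distance one exactly when they represent a vertex and an incident edge. Hence the bundle of a vertex voter has size $r+1$, and that of an edge voter has size at most $3<r+1$. So a set $W'$ of at most $h$ leaders satisfies~\eqref{eq:count} if and only if it consists of $h$ vertex voters with pairwise disjoint bundles. The bundles of two vertex voters are disjoint exactly when the vertices are nonadjacent in~$G$. Thus the solutions are precisely the independent sets of size~$h$.

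The reduction runs in polynomial time and has $k=h$. If $G$ has maximum degree three, then $b=r+1=4$.
\end{proof}

We turn to single-crossing elections. From now on, $\kappa$ is full-$d$ and $<$ is a single-crossing order of $V\cup W$. We use three consequences of the definitions.
\begin{itemize}
\item[(F1)] \emph{The voters preferring $a$ to $a'$ form a prefix or a suffix of the order.} Both this set and its complement are intervals.
\item[(F2)] \emph{For each $c\in C$, the $c$-voters form an interval.} This set is an intersection of intervals.
\item[(F3)] \emph{Each bundle is an interval of $W$.} If $y$ lies between $x$ and $z$, then $y$ agrees with $x$ on every pair on which $z$ does, so $\delta(x,y)\le\delta(x,z)$. Thus $z\in\kappa(x)$ implies $y\in\kappa(x)$ for all such $y\in W$.
\end{itemize}
For a vector-valued function $f$ on voters and a set $X$ of voters, write $f(X)=\sum_{x\in X}f(x)$. One lemma serves both rules.

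\begin{lemma}\label{lem:dp}
Let $q\in\{1,2\}$. Given $A\subseteq W$, a function $f\colon W\to\{-1,0,1\}^q$, and $k\ge 1$, the set
\[
Z(A,f)=\{f(\kappa(W'))\mid W'\subseteq A,\ 1\le|W'|\le k\}
\]
can be computed in $O(kn^{q+2})$ time.
\end{lemma}

\begin{proof}
Let $u$ be the last voter of a nonempty set $W'\subseteq W$, and let $w\in W$ with $u<w$. We claim that
\begin{equation}\label{eq:new}
\kappa(w)\setminus\kappa(W')=\kappa(w)\setminus\kappa(u).
\end{equation}
Indeed, let $x\in\kappa(w)\cap\kappa(v)$ for some $v\in W'$. Since $\delta$ is symmetric, $\kappa(x)$ contains $v$ and $w$. As $v\le u<w$, it contains $u$ by (F3). Hence $x\in\kappa(u)$, which proves the claim.

For $w\in A$, let $T_t(w)$ be the set of values $f(\kappa(W'))$ over all $t$-element sets $W'\subseteq A$ with last voter~$w$. Then $T_1(w)=\{f(\kappa(w))\}$, and~\eqref{eq:new} gives
\[
T_{t+1}(w)=\{z+f(\kappa(w)\setminus\kappa(u))\mid u\in A,\ u<w,\ z\in T_t(u)\}.
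\]
The set $Z(A,f)$ is the union of the $T_t(w)$ with $t\le k$ and $w\in A$. All increments can be computed beforehand in $O(n^3)$ time. Each $T_t(u)$ lies in $\{-n,\dots,n\}^q$, so each of the at most $kn^2$ triples $(t,u,w)$ costs $O(n^q)$ time.
\end{proof}

\begin{theorem}\label{thm:sc}
If $(C,V\cup W)$ is single-crossing and $\kappa$ is full-$d$ for some $d$, then \Plu{} and \Con{} are solvable in polynomial time.
\end{theorem}

\begin{proof}
If $p$ already wins $(C,V)$, accept. Otherwise there is at least one rival, and every solution is nonempty. We may assume $1\le k\le n$. Compute a single-crossing order.

\emph{Condorcet.} For a rival $c$, let $D_c$ be the set of voters in $V\cup W$ who prefer $c$ to~$p$. Then $p$ beats $c$ in an electorate $X\subseteq V\cup W$ if and only if $|X\cap D_c|<|X|/2$. By (F1), each $D_c$ is a prefix or a suffix. Taking the longest of each kind that occurs, we find rivals $c_1,c_2$, possibly equal, such that every $D_c$ is contained in $D_{c_1}$ or in~$D_{c_2}$. So $p$ is the Condorcet winner in $X$ if and only if it beats $c_1$ and~$c_2$.

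For $x\in V\cup W$, let the $i$th coordinate of $f(x)$ be $1$ if $x$ prefers $p$ to $c_i$, and $-1$ otherwise. A solution exists if and only if both coordinates of $f(V)+z$ are positive for some $z\in Z(W,f)$. Lemma~\ref{lem:dp} decides this.

\emph{Plurality.} Let $A$ be the set of voters in $W$ whose bundles contain a $p$-voter. Dropping a leader outside $A$ keeps the score of $p$ and raises no other score, so it suffices to consider $W'\subseteq A$.

Fix a rival $c$. By (F2), the $c$-voters and the $p$-voters of $W$ form disjoint intervals. By (F3), the bundle of any $w\in A$ is an interval that meets the latter. If it contains $c$-voters, it therefore contains those closest to the $p$-voters. So the sets of $c$-voters in these bundles are nested, and for nonempty $W'\subseteq A$ we have
\[
s_c(V\cup\kappa(W'))=\max_{w\in W'}s_c(V\cup\kappa(w)).
\]
Put $\rho(w)=\max_{c\ne p}s_c(V\cup\kappa(w))$. It follows that such a $W'$ makes $p$ win if and only if the score of $p$ reaches $\max_{w\in W'}\rho(w)$.

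Let $f$ be the indicator function of the $p$-voters, and let $A_\tau=\{w\in A\mid\rho(w)\le\tau\}$. A solution exists if and only if $s_p(V)+z\ge\tau$ for some $\tau\in\{\rho(w)\mid w\in A\}$ and some $z\in Z(A_\tau,f)$. At most $n$ applications of Lemma~\ref{lem:dp} decide this.

For either rule, the running time is $O(kn^4)$ after polynomial-time preprocessing.
\end{proof}

\section{Conclusion}

The two proofs explain the contrast between the domains. A single-peaked profile can contain the rankings $R(S)$ for any family of sets $S$, so full-$1$ bundles can overlap as the edges of an arbitrary graph prescribe. In a single-crossing profile, everything that a bundle shares with earlier bundles lies in the previous one.

The algorithms use little of their hypotheses. Lemma~\ref{lem:dp} needs only that bundles are intervals and that $y\in\kappa(x)$ implies $x\in\kappa(y)$. The Plurality algorithm needs only $(C,W)$ to be single-crossing, since the registered voters enter through their scores alone. One case that the reductions here do not reach is Plurality with full-$1$ bundles of size three: Theorem~\ref{thm:small}(b) lets $d$ grow, and Theorem~\ref{thm:sp} needs size four.

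\end{document}
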